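# SECANT ESTIMATION OF THE VARIATIONAL MODULUS OF CONVEXITY: RIGIDITY, LOWER BOUNDS, AND SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly and Rockafellar estimate the variational modulus of convexity of a prox-regular function on $\mathbb R^n$ from centered secants of the gradient of its Moreau envelope. They assume that the secants lie within $\omega$ of the strict second subderivative. We determine how well any adaptive randomized method can estimate the envelope modulus from $N$ exact proximal evaluations, when this assumption holds in all directions and at all stepsizes below a given one. Let $n\to\infty$, with $N$ superpolynomial in $n$ and the error small relative to the reciprocal of the smoothing parameter. For $C^2$ envelopes, the best error is asymptotic to $\omega/(1-N^{-2/n})$. If also $\ln N=o(n)$, this is $\frac12\,\omega n/\ln N$, and dropping the $C^2$ assumption changes the constant to exactly $\frac34$. Optimal orders are also obtained for homogeneous envelopes, and for convex functions whose secants are accurate at only one stepsize. The nonsmooth estimates rest on an approximate parallelogram law forced by the secant assumption.

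**Key words.** Moreau envelope, variational modulus of convexity, strict second subderivative, proximal oracle, oracle complexity, parallelogram law.

**AMS subject classifications.** 49J52; 49J53; 90C26; 90C60; 68Q17.

## 1. Introduction.

The variational modulus of convexity $m=\operatorname{cnv}f(\bar x\,|\,\bar v)$ plays the part of a smallest Hessian eigenvalue for functions that have no Hessian [7, 14]. It detects prox-regularity and strong variational convexity, and it has recently been used to characterize ordinary convexity [13]. Its definition involves all nearby points of the subgradient graph, so it is not clear how much of it finitely many evaluations can reveal.

Adly and Rockafellar [1] approach this through the Moreau envelope

$$g(x)=e_\lambda f(x)=\inf_y\Big\{f(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\}$$

and its minimizer mapping $P_\lambda f$. For prox-bounded, prox-regular $f$ and small $\lambda$, the envelope is $C^{1,1}$ near $x_\lambda=\bar x+\lambda\bar v$, with $\nabla g=\lambda^{-1}(I-P_\lambda f)$. Let $q=d_*^2g(x_\lambda\,|\,\bar v)$ be its strict second subderivative. Their attenuation law [1, Thm. 3.4] states that

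$$c:=\operatorname{cnv}(g;x_\lambda)=\min_{\|w\|=1}q(w)=\frac m{1+\lambda m}.\tag{1.1}$$

To estimate $c$, they use the centered secants

$$\widehat c_\tau(w)=\frac1{2\tau}\big\langle w,\nabla g(x_\lambda+\tau w)-\nabla g(x_\lambda-\tau w)\big\rangle,\qquad\|w\|=1,$$

under the *secant hypothesis*

$$|\widehat c_\tau(w)-q(w)|\le\omega.\tag{1.2}$$

By [1, Prop. 5.1], if (1.2) holds at a stepsize $\tau=t$ on an $\varepsilon$-cover of the sphere, then the smallest secant on the cover is within $\omega+2L_\lambda\varepsilon$ of $c$. Here $L_\lambda$ is a Lipschitz constant of $\nabla g$. An error of order $\omega$ thus calls for roughly $(L_\lambda/\omega)^{n-1}$ directions.

How much of this cost is due to the procedure? A method could use whole proximal points, choose its queries adaptively and at random, and vary the smoothing parameter. We allow all of this. Since the method chooses its directions, we impose (1.2) in every direction.

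**Main contribution.** Put $R=1+n/\ln N$. Up to absolute constants, the smallest error in $c$ that $N$ proximal evaluations can guarantee is as follows (Theorem 5.1).

| Assumption | Best error |
|---|---|
| (1.2) at $\tau=t$ only, with $f$ convex | $\omega+\lambda^{-1}N^{-2/(n-1)}$ |
| (1.2) at all $\tau\le t$ | $\omega R$ |
| (1.2) at all $\tau\le t$, with a 2-homogeneous envelope | $\omega\sqrt R$ |

The first line requires $N\ge2$ and $\lambda\omega$ below an absolute constant. The other two require $N\ge(5n)^4$ and $\lambda\omega R$ below an absolute constant.

For the second line we also find the constants (Theorem 5.2). Let $n\to\infty$, $\ln N/\ln n\to\infty$ and $\lambda\omega R\to0$. The best error is then

$$(1+o(1))\,\frac{\omega}{1-N^{-2/n}}\qquad\text{for $C^2$ envelopes},$$

$$\Big(\frac34+o(1)\Big)\frac{\omega n}{\ln N}\qquad\text{for general envelopes, provided }\ln N=o(n).$$

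In the latter range, nonsmoothness costs exactly a factor $3/2$. All the lower bounds hold already for strongly convex $f$ with Lipschitz gradient.

**Computational interpretation.** Fix $K>1$ and let $\lambda\omega\to0$. For $C^2$ envelopes, reaching the error $K\omega$ takes $(1-1/K)^{-n/2+o(n)}$ evaluations. The base $L_\lambda/\omega$ can therefore be replaced by a constant, but the exponential growth cannot be removed. The optimum is attained by the estimator of [1] itself, the smallest observed secant, once the directions are chosen adaptively and a fixed shift is applied. Throughout, we count evaluations only and do not bound the arithmetic between them.

**Earlier work.** Hiding a random direction is a standard device in oracle lower bounds. It is used for radii of convex bodies in [4], where the factor $\sqrt{n/\ln n}$ appears, and for erroneous oracles in [17].

The closest results on error amplification concern misspecified linear models [5, 12]. When $q$ is a quadratic form, the upper bound of [12] gives error $O(n\omega)$ from polynomially many secants. The exponential lower bounds there use specially chosen features and scalar observations. Here $q$ need not be quadratic, the oracle is exact and vector-valued, and the bounds match in their leading constants.

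Our method for $C^2$ envelopes combines elimination as in [12] with Forster's theorem [6], which is used in [9] to settle a fraction of a point set in each round. It also needs a real version, with the optimal exponent, of an approximation theorem of Aubrun and Szarek [2, Thm. 8].

**Organization of the paper.** Section 2 fixes the oracle model and derives the structure imposed by (1.2). Section 3 constructs the hard functions, and Section 4 gives the matching methods. Section 5 combines the two. Section 6 lists what remains open.

## 2. Second-order tools and the secant hypothesis.

We take $n\ge2$, write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere, and let $C$ denote absolute constants. For a symmetric matrix $H$, we put $H[x]=\langle Hx,x\rangle$ and let $\|H\|$ be the operator norm.

If $w$ is uniform on $\mathbb S$, $u\in\mathbb S$ and $y\in[0,1]$, then

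$$\frac{y^{(n-1)/2}}{2n}\le\mathbb P\big(1-\langle u,w\rangle^2\le y\big)\le y^{(n-1)/2}.\tag{2.1}$$

Indeed, the probability equals $y^{(n-1)/2}\int_0^1\xi^{(n-3)/2}(1-y\xi)^{-1/2}d\xi$ divided by the beta integral $\mathrm B(\frac{n-1}2,\frac12)\le\pi$.

**2.1. The oracle model.** Fix $\lambda,t>0$ and $\omega\ge0$. After a translation and an affine change of $f$, we have $\bar x=\bar v=0$ and $f(0)=0$. We consider proper, lsc, prox-bounded $f$, prox-regular at $0$ for $0$, such that $P_\lambda f(0)=\{0\}$ and $g=e_\lambda f$ is $C^{1,1}$ on a neighborhood of $t\mathbb B$. Thus $g(0)=0$ and $\nabla g(0)=0$. The four classes of interest are:

- $\mathcal F_{\rm one}$: $f$ is convex, and (1.2) holds on $\mathbb S$ for $\tau=t$.
- $\mathcal F_{\rm all}$: (1.2) holds on $\mathbb S$ for every $\tau\in(0,t]$.
- $\mathcal F_{\rm sm}$: $f\in\mathcal F_{\rm all}$, and $g$ is $C^2$ near $0$.
- $\mathcal F_{\rm hom}$: $f\in\mathcal F_{\rm all}$, and $g(ax)=a^2g(x)$ for $x\in t\mathbb B$ and $a\in[0,1]$.

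Such homogeneity holds, for example, when $f$ is convex piecewise linear-quadratic and $t$ is small, since $g$ is then piecewise linear-quadratic [15].

A *method* knows $n,\lambda,t,\omega$. It makes at most $N$ queries $(\mu,x)\in(0,\infty)\times\mathbb R^n$, adaptively and possibly at random, and receives $P_\mu f(x)$ for each. It has *error* $e$ on $f$ if its output is within $e$ of $c$ with probability at least $2/3$. Let $E_{\rm one}(N)$ be the infimum of the errors that a single method can achieve on all of $\mathcal F_{\rm one}$. Define $E_{\rm all}$, $E_{\rm sm}$ and $E_{\rm hom}$ likewise.

We write $S$ for the 2-homogeneous extension of $\widehat c_t$ to $\mathbb R^n$. It is even, and each of its values costs two evaluations.

**2.2. Strict second subderivatives of envelopes.** For a function $g$ that is $C^{1,1}$ near $0$, the definition in [14] reads

$$q(w)=\liminf_{x\to0,\ \tau\downarrow0,\ w'\to w}\ \frac2{\tau^2}\big(g(x+\tau w')-g(x)-\tau\langle\nabla g(x),w'\rangle\big).$$

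The following description is standard, and we include its short proof.

**Lemma 2.1** (Hessian formula). *Let $q_\rho(w)=\operatorname{ess\,inf}_{\|x\|<\rho}\nabla^2g(x)[w]$. For small $\rho$,*

$$g(x+y)\ge g(x)+\langle\nabla g(x),y\rangle+\tfrac12q_\rho(y)\qquad\text{if }\|x\|,\|x+y\|<\rho.\tag{2.2}$$

*Moreover, $q_\rho\uparrow q$ uniformly on $\mathbb S$ as $\rho\downarrow0$.*

*Proof.* Taylor's formula for mollifications of $g$ gives (2.2). The $q_\rho$ are equi-Lipschitz on bounded sets, so their monotone limit $q_0$ is uniform on $\mathbb S$. By (2.2), $q\ge q_0$. For the converse, choose points $x_k\to0$ of twice differentiability with $\nabla^2g(x_k)[w]\to q_0(w)$, and let $\tau_k\downarrow0$ fast enough. ∎

This already improves the covering term in [1, Prop. 5.1] from $\varepsilon$ to $\varepsilon^2$.

**Proposition 2.2** (Quadratic covering error). *If (1.2) holds for $\tau=t$ on a finite $\varepsilon$-cover $\mathcal W$ of $\mathbb S$, then*

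$$-\omega\le\min_{\mathcal W}\widehat c_t-c\le\omega+(\lambda^{-1}-c)\,\varepsilon^2.$$

*Proof.* The function $g-\frac1{2\lambda}\|\cdot\|^2$ is concave. By Lemma 2.1, $p=(\lambda^{-1}\|\cdot\|^2-q)^{1/2}$ is a limit of essential suprema of seminorms, hence a seminorm. Let $u$ maximize $p$ on $\mathbb S$. A subgradient $b$ of $p$ at $u$ satisfies $\langle b,u\rangle=p(u)$ and $\|b\|\le p(u)$, so $b=p(u)u$. Thus $p(w)\ge p(u)|\langle u,w\rangle|$. For $w\in\mathbb S$ this gives

$$0\le q(w)-c\le p(u)^2\big(1-\langle u,w\rangle^2\big)\le(\lambda^{-1}-c)\|w-u\|^2.$$

Now apply (1.2). ∎

**2.3. An approximate parallelogram law.** Secants average the Hessian along segments, whereas $q$ is a lower limit of Hessians. Agreement of the two at small stepsizes is a strong restriction.

**Lemma 2.3** (Homogeneous model). *Let $f\in\mathcal F_{\rm all}$. There is an even, 2-homogeneous $C^{1,1}$ function $s$ on $\mathbb R^n$ such that, for all $x,y$,*

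$$q(x)\le s(x)\le q(x)+\omega\|x\|^2,\qquad s(x+y)\ge s(x)+\langle\nabla s(x),y\rangle+q(y).\tag{2.3}$$

*In particular,*

$$-2\omega\le S-s\le\omega\quad\text{on }\mathbb S.\tag{2.4}$$

*If $f\in\mathcal F_{\rm hom}$, then $s(x)=g(x)+g(-x)$ on $t\mathbb B$.*

*Proof.* Put $G(x)=g(x)+g(-x)$. Since $\frac d{d\tau}G(\tau w)=2\tau\,\widehat c_\tau(w)$, we have $G\le q+\omega\|\cdot\|^2$ on $t\mathbb B$. Define

$$s_k(x)=\frac1k\int_k^{2k}e^{2\sigma}G(e^{-\sigma}x)\,d\sigma.$$

On any ball these functions are defined for large $k$, vanish at $0$ together with their gradients, and have equi-Lipschitz gradients. A subsequence therefore converges locally in $C^1$ to an even $C^{1,1}$ function $s\le q+\omega\|\cdot\|^2$. For fixed $a$ and $x$, we have $e^{2a}s_k(e^{-a}x)-s_k(x)=O(1/k)$, so $s$ is 2-homogeneous.

Adding (2.2) at $(x,y)$ and at $(-x,-y)$ gives $G(x+y)\ge G(x)+\langle\nabla G(x),y\rangle+q_\rho(y)$ near $0$. Rescale and average, let $k\to\infty$, and then let $\rho\downarrow0$. This proves the last inequality in (2.3), whose case $x=0$ is $s\ge q$. The other assertions follow directly. ∎

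Set

$$F=\tfrac12\nabla s,\qquad B(x,y)=\tfrac14\big(s(x+y)-s(x-y)\big).$$

Then $B$ is symmetric and $s(x)=\langle F(x),x\rangle$. Let $Q_0$ be the symmetric matrix with entries $\frac14(S(e_i+e_j)-S(e_i-e_j))$, which is computable from $n^2$ secants.

The next proof uses the classical observation that a one-sided parallelogram inequality reverses under $(x,y)\mapsto(x+y,x-y)$; see [10, 16].

**Lemma 2.4** (Parallelogram estimates). *Let $f\in\mathcal F_{\rm all}$.*

(a) *For $x\in\mathbb B$, $y\in\mathbb S$ and $a\in[0,1]$,*
$$0\le s(x+ay)+s(x-ay)-2s(x)-2a^2q(y)\le4\omega a.$$

(b) *For $x,y\in\mathbb S$, we have $|B(x,y)-\langle F(x),y\rangle|\le\omega$, and hence $|\langle F(x),y\rangle-\langle F(y),x\rangle|\le2\omega$.*

(c) *For $u\in\mathbb S$, we have $|s(u)-Q_0[u]|\le5n\omega$ and $|S(u)-Q_0[u]|\le6n\omega$.*

*Proof.* (a) By (2.3), for all $x,y$,

$$s(x+y)+s(x-y)\ge2s(x)+2q(y)\ge2s(x)+2s(y)-2\omega\|y\|^2.$$

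Apply this to the pairs $(x+y,x-y)$ and $(x-y,x+y)$, and average. We obtain

$$s(x+y)+s(x-y)\le2s(x)+2s(y)+\omega(\|x\|^2+\|y\|^2).$$

The expression in (a) is therefore nonnegative, vanishes at $a=0$, and is at most $4\omega$ at $a=1$. It is convex in $a$, because (2.3) says that $a\mapsto s(x+ay)-a^2q(y)$ lies above its tangents. This proves (a).

(b) The numbers $r_\pm=s(x\pm y)-s(x)\mp2\langle F(x),y\rangle-q(y)$ are nonnegative, and their sum is at most $4\omega$ by (a). Their difference is $4B(x,y)-4\langle F(x),y\rangle$.

(c) We have $s(u)=\sum_iu_i\langle F(u),e_i\rangle$. By (b), this is within $2\omega\sqrt n$ of $\sum_{i,j}u_iu_j\langle F(e_i),e_j\rangle$. By (b) and (2.4), each $\langle F(e_i),e_j\rangle$ is within $3\omega$ of $(Q_0)_{ij}$. This gives the first bound, and (2.4) gives the second. ∎

**Corollary 2.5** (Rigidity). *Let $g$ be as in Section 2.1. Then $\widehat c_\tau\to q$ uniformly on $\mathbb S$ as $\tau\downarrow0$ if and only if $\nabla g$ is differentiable at $0$ and $q=\nabla^2g(0)[\cdot]$.*

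*Proof.* Sufficiency is immediate. If the secants converge, then for every $\omega>0$ we have $f\in\mathcal F_{\rm all}$ for some $t$. By Lemma 2.4(c), $q$ is a uniform limit on $\mathbb S$ of quadratic forms, so it is one.

Lemma 2.1 gives $g(\pm x)\ge\frac12q(x)-o(\|x\|^2)$, while integration of the secants gives $g(x)+g(-x)=q(x)+o(\|x\|^2)$. Thus $\tau^{-2}g(\tau\,\cdot)\to\frac12q$ locally uniformly. The gradients are equi-Lipschitz, so they converge locally uniformly as well. ∎

Twice differentiability of the envelope is related to generalized twice differentiability of $f$ in [11].

*Remark 2.6 (Strict complementarity is necessary).* For the model $f=\varphi+a\|\cdot\|_1$ with smooth $\varphi$ and $a>0$, [1, Prop. 5.4] verifies secant convergence under strict complementarity, and [1, Rem. 5.5] suggests replacing that assumption. Uniform convergence over all directions actually forces it.

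Indeed, by Corollary 2.5, the mappings $y=P_\lambda f$ and $z(x)=\lambda^{-1}(x-y(x))-\nabla\varphi(y(x))\in a\,\partial\|\cdot\|_1(y(x))$ are differentiable at $x_\lambda$. If $|z_j(x_\lambda)|=a$, then $z_j$ has an extremum there, so $\nabla z_j(x_\lambda)=0$. If $y_j(x_\lambda)=0$, then continuity of $z_j$ prevents $y_j$ from taking both signs nearby, so $\nabla y_j(x_\lambda)=0$. Every index falls under at least one case. If some index fell under both, then $\operatorname{rank}Dy+\operatorname{rank}Dz<n$, contradicting $I=(I+\lambda\nabla^2\varphi)Dy+\lambda Dz$.

## 3. Lower bounds via a hidden direction.

Throughout this section, $\alpha\in(0,1)$ is defined by

$$\alpha^2=1-(4N)^{-2/(n-1)}.\tag{3.1}$$

**3.1. Indistinguishable envelopes.** Call $h\in C^{1,1}(\mathbb R^n)$ a *perturbation* if $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le1/(4\lambda)$ almost everywhere. The Hessian of $g=\frac1{4\lambda}\|\cdot\|^2+h$ then lies between $\frac1{4\lambda}I$ and $\frac3{4\lambda}I$. By convex conjugacy,

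$$f_h=\big(g^*-\tfrac\lambda2\|\cdot\|^2\big)^*$$

is strongly convex with Lipschitz gradient, and $e_\lambda f_h=g$. The quadratic term adds $1/(2\lambda)$ to $q$ on $\mathbb S$ and to every secant. We may therefore compute secant errors and differences of moduli from $h$ alone. We write $c(h)=\operatorname{cnv}(h;0)$.

**Lemma 3.1** (Hidden direction). *For every method with $N$ queries, there are $u\in\mathbb S$ and $\rho\in(0,t)$ with the following property. If the gradients of two perturbations $h_0,h_1$ vanish on*

$$Z=\{y:\ \|y\|\ge\rho,\ |\langle u,y\rangle|\le\alpha\|y\|\},$$

*then the method cannot have an error below $\frac12|c(h_0)-c(h_1)|$ on both $f_{h_0}$ and $f_{h_1}$.*

*Proof.* To a query $(\mu,x)$ associate $y=2\lambda x/(\lambda+\mu)$. If $\nabla h(y)=0$, then $P_\lambda f_h(y)=y/2$ and $\nabla f_h(y/2)=y/(2\lambda)$. By convexity, $P_\mu f_h(x)=y/2$, which is the answer for $h=0$.

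Run the method with $h=0$, and draw $u$ uniformly and independently. By (2.1) and (3.1), the probability that some associated point has $|\langle u,y\rangle|>\alpha\|y\|$ is at most $1/4$. Fix a $u$ for which this bound holds. Then choose $\rho$ so small that some associated point has $0<\|y\|<\rho$ with probability at most $1/20$.

With probability at least $7/10$, all associated points lie in $Z\cup\{0\}$. By induction on the queries, the runs on $f_{h_0}$ and $f_{h_1}$ then coincide with this run. Their common output cannot be within an error below $\frac12|c(h_0)-c(h_1)|$ of both moduli. The two success probabilities thus sum to at most $13/10<4/3$. ∎

The next lemma prescribes three things independently: the function at the scales a method sees, its Hessian at the origin, and its strict second subderivative.

**Lemma 3.2** (Gluing lemma). *Let $K>0$, and let $V$ be even, 2-homogeneous and $C^{1,1}$, with $\|\nabla^2V\|\le2K$. Let $Q$ be a symmetric matrix and $\mathcal H\ni0$ a set of symmetric matrices, all of norm at most $K$. For any $\rho,\delta>0$, there is $h\in C^{1,1}(\mathbb R^n)$ with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le3K$, such that:*

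(a) *$h(x)=\frac12V(x)$ for $\|x\|\ge\rho$;*

(b) *$d_*^2h(0\,|\,0)(w)=Q[w]+\inf_{H\in\mathcal H}H[w]$ for all $w$;*

(c) *at every stepsize, the secant of $h$ in a direction $w\in\mathbb S$ is within $\delta$ of a convex combination of $V(w)$ and $Q[w]$.*

*If $\mathcal H=\{0\}$ and $V$ is $C^\infty$ away from $0$, then $h$ is $C^\infty$.*

*Proof.* An *$(r,\epsilon)$-cutoff* is a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[r,\infty)$, with $|\tau\chi'(\tau)|+|\tau^2\chi''(\tau)|\le\epsilon$. One is obtained by composing a fixed smooth step with a small multiple of $\ln(\tau/r)$.

If $k$ is a 2-homogeneous $C^{1,1}$ function with $\|\nabla^2k\|\le2K$, then $\|\nabla k(x)\|\le2K\|x\|$ and $|k(x)|\le K\|x\|^2$. The product rule gives

$$\big\|\nabla^2\big(\chi(\|x\|)k(x)\big)-\chi(\|x\|)\nabla^2k(x)\big\|\le5K\epsilon.\tag{3.2}$$

Take $\epsilon=\min\{1/10,\delta/(4K)\}$ and a $(\rho,\epsilon)$-cutoff $\chi$. Put

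$$\tilde h(x)=\tfrac12V(x)+\tfrac12\chi(\|x\|)\big(Q[x]-V(x)\big).$$

By (3.2), $\|\nabla^2\tilde h\|\le K+5K\epsilon$. The secant of $\tilde h$ at stepsize $\tau$ equals

$$V(w)+\big(\chi(\tau)+\tfrac12\tau\chi'(\tau)\big)\big(Q[w]-V(w)\big),$$

which is within $K\epsilon$ of a convex combination of $V(w)$ and $Q[w]$. Also $\tilde h=\frac12Q[\cdot]$ on some ball $r\mathbb B$ with $0<r<\rho$.

Choose a sequence $(H_j)_{j\ge1}$ in $\mathcal H$ all of whose tails are dense in $\mathcal H$. Put $z_j=2^{-j}re_1$ and $\epsilon_j=\epsilon/j$, and let $\chi_j$ be an $(\epsilon_j\|z_j\|,\epsilon_j)$-cutoff. Define

$$b(x)=\tfrac12\sum_j\chi_j(\|x-z_j\|)\,H_j[x-z_j],\qquad h=\tilde h+b.$$

The summands are supported in disjoint balls inside $r\mathbb B$. On the $j$th ball,

$$\|\nabla^2b(x)-\chi_j(\|x-z_j\|)H_j\|\le5K\epsilon_j,\qquad\|\nabla b(x)\|\le2K\epsilon_j\|z_j\|\le3K\epsilon\|x\|.$$

Hence $h$ is $C^{1,1}$ with $\|\nabla^2h\|\le3K$, and $b$ changes each secant by at most $3K\epsilon$. This proves (a) and (c).

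Finally, $\chi_jH_j[w]\ge\min\{0,H_j[w]\}\ge\inf_{\mathcal H}H[w]$, while $\nabla^2b=H_j$ near $z_j$. Lemma 2.1 gives (b). If $\mathcal H=\{0\}$, then $b=0$, which gives the last assertion. ∎

**3.2. The hard functions.** We now choose $V$, $Q$ and $\mathcal H$ for each class.

**Theorem 3.3** (Oracle lower bounds). *There is an absolute constant $\gamma_0>0$ such that the following hold for $n\ge2$ and $N\ge1$, with $\alpha$ as in (3.1).*

(a) *$E_{\rm one}(N)\ge(1-\alpha^2)/(96\lambda)$, even if $\omega=0$.*

(b) *If $\lambda\omega\le\alpha$, then $E_{\rm hom}(N)\ge\omega/(10\alpha)$.*

(c) *If $0<\epsilon\le1$ and $\lambda\omega\le\gamma_0\epsilon\alpha^2$, then*

$$E_{\rm sm}(N)\ge\frac{\omega}{(1+\epsilon)^2\alpha^2},\qquad E_{\rm all}(N)\ge\frac{3\omega}{2(1+\epsilon)^2\alpha^2}-\frac\omega2.$$

*Each bound remains valid when the class is restricted to strongly convex functions with Lipschitz gradient.*

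*Proof.* Fix a method, take $u,\rho$ from Lemma 3.1, and write $z=\langle u,x\rangle^2/\|x\|^2$.

For (a) and (b), put

$$\ell(x)=|\langle u,x\rangle|-\alpha\|x\|,\qquad\Phi(x)=\frac{(\ell(x)_+)^2}{1-\alpha^2}.$$

This function is even, 2-homogeneous and $C^1$. It vanishes with its gradient where $\ell\le0$. Where $\ell>0$, writing $\hat x=x/\|x\|$, we have

$$\tfrac12\nabla^2\Phi=\frac{\nabla\ell\,\nabla\ell^\top-\alpha\,\ell(\hat x)\,(I-\hat x\hat x^\top)}{1-\alpha^2},\qquad\|\nabla\ell\|^2=1-2\alpha|\langle u,\hat x\rangle|+\alpha^2\le1-\alpha^2.\tag{3.3}$$

Since $\ell(\hat x)\le1-\alpha$, the matrix $\frac12\nabla^2\Phi$ is a difference of two positive semidefinite matrices of norm at most $1$. Thus $\Phi$ is $C^{1,1}$ with $\|\frac12\nabla^2\Phi\|\le1$. The largest eigenvalue of $\frac12\nabla^2\Phi$ tends to $1$ as $\ell(\hat x)\downarrow0$.

(a) We have $\Phi(x)=\|x\|^2\psi(z)$ with $\psi(z)=(\sqrt z-\alpha)_+^2/(1-\alpha^2)$. On $[0,1]$ this function is convex, with $0\le\psi\le1$ and $0\le\psi'\le1$. Each tangent line $a_0+a_1z$ of $\psi$ defines a quadratic form $a_0\|x\|^2+a_1\langle u,x\rangle^2$ of norm at most $1$. The function $\Phi$ is the maximum of these forms, and the zero form is among them.

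Apply Lemma 3.2 with $K=1/(12\lambda)$, $V=-K\Phi$, $Q=0$, and $\mathcal H$ consisting of these forms multiplied by $-K$. The resulting perturbation $h_1$ has strict second subderivative $V$. Since $t>\rho$, its secants at stepsize $t$ also equal $V$. So (1.2) holds at $\tau=t$ with zero error. Moreover,

$$c(h_1)=-K\psi(1)=-K\,\frac{1-\alpha}{1+\alpha}\le-\frac K4(1-\alpha^2).$$

Lemma 3.1 with $h_0=0$ proves (a).

(b) Take $D=\omega/(5\alpha)$ and $h_1=-\frac D2\Phi$. This is a perturbation with $c(h_1)=-D$, and its secants equal $-D\Phi(w)$ at every stepsize. Its strict second subderivative $q$ is at most $-D\Phi$, as is seen by taking $x=0$ in the definition. By (3.3), for $w\in\mathbb S$,

$$q(w)\ge-D\min\Big\{1,\frac{(|\langle u,w\rangle|+\alpha)^2}{1-\alpha^2}\Big\}.$$

Consequently,

$$0\le-D\Phi(w)-q(w)\le D\min\Big\{1,\frac{4\alpha}{1-\alpha^2}\Big\}\le5D\alpha=\omega.$$

Again compare with $h_0=0$.

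(c) We may assume $\omega>0$. Put $\omega'=\omega/(1+\epsilon)$ and $\beta=(1+\epsilon)\alpha^2$. Let $\psi$ now be the convolution of $(z-\beta)_+$ with a standard even mollifier supported in $[-\epsilon\alpha^2,\epsilon\alpha^2]$. On $[0,1]$,

$$(z-\beta)_+\le\psi(z)\le(z-\alpha^2)_+,\qquad0\le\psi'\le1,\qquad0\le z\psi''(z)\le C/\epsilon.\tag{3.4}$$

For $j\in\{2,3\}$, set $D=j\omega'/\beta$ and

$$V(x)=-D\|x\|^2\psi(z),\qquad Q=(j-1)\omega'I-Duu^\top,\qquad\mathcal H=\big\{0,\ (j-2)\omega'(\beta^{-1}uu^\top-I)\big\}.$$

On $\mathbb S$ we have $\|\nabla z\|^2=4z(1-z)$ and $\|\nabla^2z\|\le C$. By (3.4), Lemma 3.2 applies with $K=C\omega/(\epsilon\alpha^2)$. Use it with $\delta=\omega-\omega'$. If $\gamma_0$ is small, the result $h_1$ is a perturbation, and its gradient vanishes on $Z$. For $w\in\mathbb S$ and $z=\langle u,w\rangle^2$, its strict second subderivative is

$$q(w)=Q[w]-(j-2)\,\omega'\,(1-z/\beta)_+.$$

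We claim that both $Q[w]$ and $V(w)$ are within $\omega'$ of $q(w)$. This is clear for $Q[w]$. For $V(w)$, put $y=\min\{z/\beta,1\}$, so that

$$V(w)-q(w)=D\big(z-\psi(z)\big)-\omega'-(j-2)\omega'y.$$

By (3.4), $z-\psi(z)\le\beta y$, with equality when $z\le\alpha^2$. Hence $V(w)-q(w)\le\omega'(2y-1)\le\omega'$. For $z\le\alpha^2$, the difference equals $\omega'(2y-1)\ge-\omega'$. For $z>\alpha^2$, we have

$$D(z-\psi(z))\ge D\alpha^2\ge j\omega'/2\ge(j-2)\omega',$$

so the difference is again at least $-\omega'$. The claim follows.

By Lemma 3.2(c), $f_{h_1}\in\mathcal F_{\rm all}$. For $j=2$, the function $h_1$ is $C^\infty$, so $f_{h_1}\in\mathcal F_{\rm sm}$. In both cases $c(h_1)\le Q[u]=(j-1)\omega'-D$.

Let $h_0$ come from Lemma 3.2 with $V=0$, $Q=\omega'I$, $\mathcal H=\{0\}$ and the same $K,\rho,\delta$. Then $f_{h_0}\in\mathcal F_{\rm sm}$ and $c(h_0)=\omega'$. Thus $c(h_0)-c(h_1)\ge D-(j-2)\omega'$, and Lemma 3.1 gives both bounds. ∎

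*Remark 3.4 (Why the constant changes).* In (c), the form $Q$ must cross the region $z\le\alpha^2$ without being seen. For a $C^2$ envelope, it can only fall from $\omega$ to $-\omega$ there. In the $C^{1,1}$ case, the small balls accumulating at the origin lower $q$ by $\omega$ on $u^\perp$. The form can then fall from $2\omega$ to $-\omega$.

## 4. Curvature estimation with matching accuracy.

Every method in this section queries only $P_\lambda f$, and only on the sphere $t\mathbb S$.

**4.1. Nonadaptive directions.** Lemma 2.4(b) lets us exchange a queried direction with an unqueried one.

**Proposition 4.1** (Block covers). *Let $k\in\{1,\dots,n\}$ and $J=\lceil n/k\rceil$. There are deterministic nonadaptive methods with*

(a) *error $5\omega\sqrt J$ on $\mathcal F_{\rm hom}$, using at most $2J3^k$ evaluations;*

(b) *error $20\omega J$ on $\mathcal F_{\rm all}$, using at most $2J^29^k$ evaluations.*

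*Proof.* Split the coordinates into $J$ blocks of size at most $k$. In the unit sphere of each block, take a $1$-cover with at most $3^k$ points. Their union $\mathcal W$ satisfies

$$\max_{w\in\mathcal W}|\langle w,x\rangle|\ge\theta\|x\|\quad(x\in\mathbb R^n),\qquad\theta=\frac1{2\sqrt J}.\tag{4.1}$$

Each method returns the midpoint of the range of moduli consistent with its data. It suffices to compare two functions of the class that give the same data. Let $\Delta$ denote the difference of corresponding quantities. By (2.3), $|\Delta c|\le\omega+\max_{\mathbb S}\|\Delta F\|$.

(a) Query $\pm tw$ for $w\in\mathcal W$. This determines $F(w)=(\nabla g(tw)-\nabla g(-tw))/(2t)$, so $\Delta F(w)=0$. Lemma 2.4(b) gives $|\langle\Delta F(u),w\rangle|\le4\omega$ for all $u\in\mathbb S$. By (4.1), $|\Delta c|\le5\omega/\theta=10\omega\sqrt J$.

(b) Evaluate $S(w\pm w')$ for $w,w'\in\mathcal W$, which takes at most $|\mathcal W|^2$ secants. By (2.4), $|\Delta B(w,w')|\le3\omega$. Lemma 2.4(b) gives $|\langle\Delta F(w),w'\rangle|\le5\omega$, so $\|\Delta F(w)\|\le5\omega/\theta$. A second application gives $|\langle\Delta F(u),w\rangle|\le9\omega/\theta$ for all $u\in\mathbb S$. Hence $|\Delta c|\le10\omega/\theta^2=40\omega J$. ∎

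**4.2. Adaptive directions for smooth envelopes.** The sharp constant needs two geometric tools. The first is Forster's theorem [6, Thm. 4.1]:

> *If a finite set $U\subset\mathbb R^n$ has at least $n$ elements, and any $n$ of them are linearly independent, then there is an invertible matrix $L$ for which the average of $(Lu)(Lu)^\top/\|Lu\|^2$ over $u\in U$ is $I/n$.*

The second is proved in Appendix A.

**Lemma 4.2** (Second-moment design). *For $\kappa\in(0,1)$, there is a set $\mathcal W\subset\mathbb S$ with $|\mathcal W|\le Cn^5(1-\kappa)^{-n/2}$ such that*

$$\kappa\,uu^\top+(1-\kappa)I/n\in\operatorname{conv}\{ww^\top:w\in\mathcal W\}\qquad\text{for all }u\in\mathbb S.$$

**Proposition 4.3** (The smallest secant with adaptive directions). *Let $\omega>0$ and $\kappa\in[1/n,1)$. There is a deterministic method using at most $Cn^{11}(1-\kappa)^{-n/2}$ evaluations with the following property. If $q$ is a quadratic form and (1.2) holds on $\mathbb S$ for $\tau=t$, then the smallest secant $\widehat c$ that the method evaluates satisfies*

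$$\widehat c+\omega-\frac{2\omega}\kappa-\frac{4\omega}n\le c\le\widehat c+\omega.\tag{4.2}$$

*In particular, the error $(1/\kappa+2/n)\,\omega$ is achieved on $\mathcal F_{\rm sm}$.*

*Proof.* Write $q=A[\cdot]$, so that $c=\lambda_{\min}(A)$. The right inequality in (4.2) follows from (1.2). For the left one, we form a list of candidate minimizers and certify a lower bound at each.

*Candidates.* Compute $Q_0$. Its entries are within $\omega$ of those of $A$, so $\|A-Q_0\|\le n\omega$. In the ball of symmetric matrices of radius $n\omega$ about $Q_0$, take an $(\omega/n)$-cover with at most $(3n^2)^{n^2}$ elements. For each element $H$, choose $u\in\mathbb S$ with $H[u]<\lambda_{\min}(H)+\omega/n$.

Each choice ranges over a nonempty open subset of $\mathbb S$. We can therefore make every subfamily of at most $n$ chosen vectors linearly independent. The resulting set $U_0$ satisfies

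$$\min_{u\in U_0}A[u]\le c+3\omega/n,\qquad\max_{u\in U_0}A[u]\le c+5n\omega.\tag{4.3}$$

*One round.* Let $U\subset U_0$ be the remaining set, with $|U|\ge n$, and let $\operatorname{av}$ denote the average over $U$. Take $L$ from Forster's theorem, and put $\theta_u=\|Lu\|^{-2}$. Scale $L$ so that $\operatorname{av}\theta_u=1$. Then

$$\Sigma:=\tfrac1nL^{-1}L^{-\top}=\operatorname{av}\theta_uuu^\top,\qquad\operatorname{tr}\Sigma=1,\qquad0<\theta_u\le\|L^{-1}\|^2\le n.$$

Evaluate $S$ on $L^{-1}\mathcal W$, with $\mathcal W$ from Lemma 4.2. Applying that lemma to $Lu/\|Lu\|$ gives a probability measure $\nu_u$ on $L^{-1}\mathcal W$ with

$$\int xx^\top d\nu_u=\kappa\theta_uuu^\top+(1-\kappa)\Sigma.$$

Compute $T(u)=\int S\,d\nu_u$ and $\sigma=\omega+\operatorname{av}T(u)$. The measure $\operatorname{av}\nu_u$ has second moment exactly $\Sigma$. Hence

$$\operatorname{tr}(A\Sigma)\le\sigma,\qquad c\le\widehat c+\omega\le\sigma.\tag{4.4}$$

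Define the computable number $\ell_u$ by

$$T(u)=\kappa\theta_u(\ell_u+\omega)+(1-\kappa)(\sigma+\omega).\tag{4.5}$$

Integrating $S\le A[\cdot]+\omega\|\cdot\|^2$ against $\nu_u$ and using (4.4), we obtain $\ell_u\le A[u]$. Averaging (4.5) gives

$$\bar\ell:=\operatorname{av}\theta_u\ell_u=\sigma-2\omega/\kappa.$$

Delete every $u$ with $\ell_u\ge\bar\ell-\omega/n$. By (4.4), each deleted vector satisfies

$$A[u]\ge\widehat c+\omega-2\omega/\kappa-\omega/n.\tag{4.6}$$

*Progress.* By (4.3), (4.4) and $\kappa\ge1/n$, every $u\in U$ satisfies $\ell_u\le\sigma+5n\omega\le\bar\ell+7n\omega$. Let $\vartheta$ be the total weight of the deleted vectors for the probability weights $\theta_u/|U|$. Then

$$0=\operatorname{av}\theta_u(\ell_u-\bar\ell)\le7n\omega\,\vartheta-\frac\omega n(1-\vartheta),$$

so $\vartheta\ge1/(8n^2)$. Since $\theta_u\le n$, at least a fraction $1/(8n^3)$ of $U$ is deleted.

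After at most $Cn^6$ rounds, fewer than $n$ vectors remain. Evaluate $S$ at each of them. For these vectors $A[u]\ge\widehat c-\omega$, so (4.6) holds on all of $U_0$. Together with (4.3), this proves (4.2). Each round costs $2|\mathcal W|$ evaluations, which gives the stated count. ∎

**4.3. Cap averages for nonsmooth envelopes.** When $q$ is not quadratic, second moments no longer determine its averages. Lemma 2.4(a) still relates $q(u)$ to the average of the secants over two opposite caps centered at $\pm u$.

**Proposition 4.4** (Cap averages). *Let $\omega>0$ and $2/n\le\kappa\le1/4$. There is a randomized method using at most $Cn^7(1-\kappa-1/n)^{-n/2}$ evaluations whose error on $\mathcal F_{\rm all}$ is at most*

$$\omega+\frac\Gamma2,\qquad\text{where }\ \Gamma=\frac{3+4\sqrt\kappa+2/n}{\kappa-1/n}\,\omega.$$

*Proof.* Let $w$ be uniform on $\mathbb S$. For $u\in\mathbb S$, put

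$$\phi_u(w)=\min\big\{1,\ n(\langle u,w\rangle^2-\kappa)_+\big\},\qquad p=\mathbb E\phi_u,\qquad T(u)=p^{-1}\mathbb E[S\phi_u].$$

The number $p$ does not depend on $u$, and $p\ge(1-\kappa-1/n)^{n/2}/(2n)$ by (2.1).

*Bias.* Write $w=au+\sqrt{1-a^2}\,z$. Here $z$ is uniform on $\mathbb S\cap u^\perp$, and $a$ is symmetric and independent of $z$. Put $\zeta(u)=\mathbb E\,s(z)$ and $\mu=p^{-1}\mathbb E[a^2\phi_u]\ge\kappa$.

Apply Lemma 2.4(a) with $x=\sqrt{1-a^2}\,z$, $y=u$ and step $|a|$. Averaging with and without the weight $\phi_u$ gives

$$p^{-1}\mathbb E[s\phi_u]=\mu\,q(u)+(1-\mu)\zeta(u)+r_1,\qquad\mathbb E\,s(w)=\tfrac1nq(u)+(1-\tfrac1n)\zeta(u)+r_2,$$

where $r_1,r_2\in[0,2\omega\sqrt\mu]$. Set $\mu'=(n\mu-1)/(n-1)\in[\mu-1/n,1]$. Eliminating $\zeta(u)$, we get

$$p^{-1}\mathbb E[s\phi_u]=\mu'q(u)+(1-\mu')\,\mathbb E\,s(w)+r_1-(1-\mu')r_2.$$

In view of (2.4), the function $T-\mu'q$ takes its values on $\mathbb S$ in an interval of length $3\omega+4\omega\sqrt\mu$.

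*Sampling.* Compute $Q_0$, and evaluate $S$ at independent uniform points $w_1,\dots,w_M$. Put

$$\widehat T(u)=\frac1p\,\mathbb E\big[Q_0[w]\,\phi_u(w)\big]+\frac1M\sum_{i=1}^M\frac{(S(w_i)-Q_0[w_i])\,\phi_u(w_i)}p.$$

This is an unbiased estimate of $T(u)$. By Lemma 2.4(c), each summand has absolute value at most $6n\omega/p$ and second moment at most $36n^2\omega^2/p$. Bernstein's inequality gives

$$\mathbb P\big(|\widehat T(u)-T(u)|>\omega/(2n)\big)\le2\exp\big(-Mp/(Cn^4)\big).$$

Since $\phi_u$ is $2n$-Lipschitz in $u$, the function $\widehat T-T$ is $(24n^2\omega/p)$-Lipschitz. The sphere has a cover of mesh $p/(48n^3)$ with at most $e^{Cn^2}$ points. Thus $M=\lceil Cn^6/p\rceil$, with $C$ large enough, ensures $\max_{\mathbb S}|\widehat T-T|\le\omega/n$ with probability at least $2/3$.

*Output.* Let $\hat u$ minimize $\widehat T$ on $\mathbb S$. On the event just described,

$$q(\hat u)-c\le\frac{3+4\sqrt\mu+2/n}{\mu-1/n}\,\omega\le\Gamma,$$

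because the fraction decreases in $\mu$ for $\mu>1/n$. Evaluate $S(\hat u)$. Then $S(\hat u)-\omega-\Gamma\le c\le S(\hat u)+\omega$, and we return the midpoint. ∎

## 5. The minimax errors.

Recall that $R=1+n/\ln N$. We write $\asymp$ for equality up to absolute constant factors, and $\sim$ when the ratio tends to $1$. Since $1-e^{-x}\asymp\min\{1,x\}$ for $x>0$, the number $\alpha$ in (3.1) satisfies $\alpha^{-2}\asymp R$ for $n,N\ge2$.

**Theorem 5.1** (Optimal orders). *There is an absolute constant $\gamma>0$ such that the following hold for all $n\ge2$.*

(a) *If $N\ge2$ and $\lambda\omega\le\gamma$, then*
$$E_{\rm one}(N)\asymp\omega+\lambda^{-1}N^{-2/(n-1)}.$$

(b) *If $N\ge(5n)^4$ and $\lambda\omega R\le\gamma$, then*
$$E_{\rm all}(N)\asymp E_{\rm sm}(N)\asymp\omega R,\qquad E_{\rm hom}(N)\asymp\omega\sqrt R.$$

*These orders are attained by deterministic nonadaptive methods.*

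*Proof.* (a) Theorem 3.3(a) gives the second term of the lower bound. For the first, apply Theorem 3.3(c) with $\epsilon=1$ and with $\alpha^2\omega$ in place of $\omega$. The hard functions are convex, so they belong to $\mathcal F_{\rm one}$, and $E_{\rm one}(N)\ge\omega/4$.

For the upper bound, note that $0\le c\le1/\lambda$ for convex $f$. For $\varepsilon\le1$, the sphere has an $\varepsilon$-cover with at most $\frac12(C/\varepsilon)^{n-1}$ points. Take $\varepsilon=CN^{-1/(n-1)}$ and use Proposition 2.2. If this $\varepsilon$ exceeds $1$, return $0$.

(b) The lower bounds are Theorem 3.3(b) and (c), with $\epsilon=1$. For the upper bounds, use Proposition 4.1 with $k=\min\{n,\lfloor\log_9(N/(2n^2))\rfloor\}$. The assumption on $N$ gives $N/(2n^2)\ge9\sqrt N$. Hence $k\ge\min\{n,\frac12\log_9N\}$ and $J\le CR$. ∎

**Theorem 5.2** (Sharp constants). *Let $n\to\infty$, and let $N$ and $\lambda,t,\omega>0$ depend on $n$ so that $\ln N/\ln n\to\infty$ and $\lambda\omega R\to0$. Then*

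$$E_{\rm sm}(N)\sim\frac\omega{1-N^{-2/n}}.$$

*If in addition $\ln N=o(n)$, then*

$$E_{\rm sm}(N)\sim\frac12\,\frac{\omega n}{\ln N},\qquad E_{\rm all}(N)\sim\frac34\,\frac{\omega n}{\ln N}.$$

*Proof.* By concavity, $1-e^{-(1+o(1))x}\sim1-e^{-x}$ uniformly in $x>0$. Hence $\alpha^2\sim1-N^{-2/n}$. When $\ln N=o(n)$, this is asymptotic to $2\ln N/n$ and tends to $0$. All the lower bounds now follow from Theorem 3.3(c) with $\epsilon=\lambda\omega/(\gamma_0\alpha^2)\to0$.

For $E_{\rm sm}$, use Proposition 4.3 with $\kappa$ defined by $Cn^{11}(1-\kappa)^{-n/2}=N$. Since $\ln N/\ln n\to\infty$, we have $\kappa\sim1-N^{-2/n}$ and $n\kappa\to\infty$. The error is $(1+o(1))\,\omega/\kappa$.

For $E_{\rm all}$, use Proposition 4.4 with $\kappa$ defined by $Cn^7(1-\kappa-1/n)^{-n/2}=N$. Then $\kappa\sim2\ln N/n$, $\kappa\to0$ and $n\kappa\to\infty$. The error is $(1+o(1))\,3\omega/(2\kappa)$. ∎

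*Remark 5.3 (The modulus of $f$).* Suppose that (1.1) applies, and that both $c$ and its estimate satisfy the margin condition $1-\lambda c\ge\delta$. Inverting (1.1) then multiplies the error by at most $\delta^{-2}$ [1, Rem. 5.3].

In the other direction, the functions $f=f_h$ of Section 3 satisfy

$$\nabla^2g(x+\lambda\nabla f(x))=\nabla^2f(x)\big(I+\lambda\nabla^2f(x)\big)^{-1}$$

almost everywhere, with $I+\lambda\nabla f$ bi-Lipschitz. By Lemma 2.1, they obey (1.1) at the given $\lambda$. Since $m\mapsto m/(1+\lambda m)$ is $1$-Lipschitz on $[0,\infty)$, Theorem 3.3 also bounds the error of estimating $\operatorname{cnv}f(\bar x\,|\,\bar v)$ from below.

*Remark 5.4 (What the method is told).* The theorems describe what can be guaranteed from a given pair $(t,\omega)$. If a rate for the secant error is known, as in [1, Prop. 5.4], and evaluations are exact, then $\omega$ can be reduced by reducing $t$. Convergence without a known rate does not help, since the smooth hard functions have zero secant error at all sufficiently small stepsizes. For the homogeneous hard functions, the secant error is the same at every stepsize.

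## 6. Conclusion.

Under the secant hypothesis at a single stepsize, covering the sphere is optimal in order for convex functions, and the covering error is quadratic in the mesh. Under the hypothesis at all smaller stepsizes, an approximate parallelogram law removes the Lipschitz constant of the envelope gradient from the cost. In the ranges of Theorems 5.1 and 5.2, what remains is an amplification of $\omega$ by $1+n/\ln N$, which no use of the proximal oracle can avoid.

Three questions are left open. We have not determined the leading constant of $E_{\rm all}$ when $\ln N$ is proportional to $n$, nor that of $E_{\rm hom}$ in any range. We also do not know whether a deterministic method can attain the constant $3/4$.

## Appendix A. Proof of Lemma 4.2.

We use the $\varepsilon$-net theorem [8], in its form for probability measures [3]. If a semialgebraic family of sets has Vapnik–Chervonenkis dimension at most $d$, then some set of at most $Cd\,p^{-1}\ln(2/p)$ points meets every member that has probability at least $p$.

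*Proof.* By separation, it suffices to find $\mathcal W$ such that

$$\min_{w\in\mathcal W}P[w]\le\kappa P[u]+(1-\kappa)\operatorname{tr}P/n$$

for every symmetric $P$ and every $u\in\mathbb S$. Adding a multiple of $I$ to $P$ shifts both sides equally. We may therefore assume that $P$ is positive semidefinite and singular. It is then enough that $\mathcal W$ meets every set

$$X_P=\{w\in\mathbb S:\ P[w]\le(1-\kappa)\operatorname{tr}P/n\}.$$

These are nonpositivity sets of quadratic forms, so their family has Vapnik–Chervonenkis dimension at most $n^2$.

Let $v$ be a unit vector in the kernel of $P$. Write a uniform $w\in\mathbb S$ as $av+\sqrt{1-a^2}\,z$, with $z$ uniform on $\mathbb S\cap v^\perp$ and independent of $a$. Then $P[w]=(1-a^2)P[z]$ and $\mathbb E\,P[z]=\operatorname{tr}P/(n-1)$. Markov's inequality and (2.1) give

$$\mathbb P\Big(P[z]\le\frac{n+1}{n-1}\cdot\frac{\operatorname{tr}P}n\Big)\ge\frac1{n+1},\qquad\mathbb P\Big(1-a^2\le(1-\kappa)\frac{n-1}{n+1}\Big)\ge\frac{(1-\kappa)^{(n-1)/2}}{2en}.$$

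The two events are independent, and together they imply $w\in X_P$. Hence $X_P$ has probability at least $p=(1-\kappa)^{(n-1)/2}/(9n^2)$. Finally,

$$\ln(2/p)\le Cn\ln\frac e{1-\kappa}\le2Cn(1-\kappa)^{-1/2},$$

and the $\varepsilon$-net theorem gives the stated cardinality. ∎
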